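\documentclass[aps,twocolumn,nofootinbib]{revtex4-2}
\usepackage{bm,amsmath,amssymb,amsthm,mathtools}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue]{hyperref}
\newcommand{\bw}{{\bm w}}
\newcommand{\bx}{{\bm x}}
\newcommand{\by}{{\bm y}}
\newcommand{\bg}{{\bm g}}
\newcommand{\bv}{{\bm v}}
\newcommand{\bu}{{\bm u}}
\newcommand{\bz}{{\bm z}}
\newcommand{\be}{{\bm e}}
\newcommand{\bW}{{\bm W}}
\newcommand{\bxi}{{\bm\xi}}
\newcommand{\bt}{{\bm\tau}}
\newcommand{\mm}{{\bm m}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\de}{\mathrm{d}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\mmse}{\operatorname{mmse}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\eB}{\varepsilon^{\rm B}_\lambda}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}

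\begin{document}

\title{Quantum Examples Remove the First-Order Transition of the Periodic Perceptron:\\ the Exact Optimal Learning Curve}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A perceptron with $N$ binary inputs needs order $N$ classical examples to generalize. With a periodic readout, replica theory also predicts a first-order transition, followed by a hard phase that widens rapidly with the frequency. We solve the same teacher-student problem when each example is a superposition of all labeled inputs, optimizing rigorously over all collective measurements. Learning then takes place at $P\propto\sqrt N$ examples. The optimum is given by a one-parameter quantum estimation problem whose frequencies form a Poisson process, so the optimal overlap stays random in the thermodynamic limit. The learning curve is continuous, and a student making $O(N)$ measurements of bounded size attains it to any accuracy. At every frequency the limiting error is at most $c_*\sqrt N/P$, with an explicit constant that is sharp at large load. We also show that every halfspace on the Boolean cube can be learned to fixed accuracy from $O(\sqrt N\ln N)$ uniform quantum examples with single-qubit measurements, which is optimal up to the logarithm.
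\end{abstract}

\maketitle

\section{Introduction}
The statistical mechanics of learning is built on a few models whose optimal learning curves can be computed exactly~\cite{Seung,Opper,Barbier}. Benatti, Gharahi, Gramegna, Mancini and Parisi recently added a quantum perceptron whose decision rule is a square wave of frequency $\lambda$~\cite{Benatti}. Their replica-symmetric solution, for $P=\alpha N$ examples in dimension $N$, has a first-order transition when $\lambda\gtrsim1.94$, and message passing remains in a weakly aligned state up to $\alpha\sim\ee^{\lambda^2}/\lambda^4$. As they stress, these effects are not inherently quantum. Both the training set and the student are classical.

The standard quantum form of a training example is a superposition of all labeled inputs~\cite{BJ}. Such examples give no asymptotic gain for worst-case input distributions~\cite{AdW}, but they can help for a fixed one. The closest result is due to Krivcenko, Nguyen and de Wolf~\cite{KNdW}. They learn homogeneous halfspaces with Gaussian inputs from an optimal number $\Theta(N^{1/4}/\sqrt\epsilon)$ of calls to the preparation circuit and its inverse. Without amplitude amplification their scheme would use $O(\sqrt N/\epsilon)$ copies, and the idea of exploiting the heavy spectral tail of a threshold function is already in their work. Their method rests on a Hermite identity specific to Gaussian inputs. Lewis, Gilboa and McClean~\cite{Lewis} learn smooth periodic neurons on wide continuous distributions from a number of quantum statistical queries nearly linear in $N$. These works concern rates. To our knowledge, no exact optimal learning curve was known for a high-dimensional perceptron trained on quantum examples.

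Here we obtain this curve for the model of Ref.~\cite{Benatti}, including its limiting case, the ordinary spherical perceptron. We prove that: (i) the relevant load is $P/\sqrt N$, and the optimal overlap converges to an explicit \emph{random} variable; (ii) there is neither a first-order transition nor a hard phase; (iii) a higher frequency makes the weights easier to estimate, and one bound on the generalization error holds for all $\lambda$; (iv) the $\sqrt N$ scaling extends, up to a logarithm, to every Boolean halfspace and every delocalized periodic teacher. No replica assumption is used.

\section{Model}
Inputs $\bx$ are uniform on $\{\pm1\}^N$, weights satisfy $\|\bw\|^2=N$, and the local field is $h=\bw\cdot\bx/\sqrt N$. For $\lambda>0$ the \emph{fringe index} and the label are
\begin{equation}
k_\lambda(h)=\lfloor\lambda h/\pi\rfloor,\qquad s_\lambda(h)=(-1)^{k_\lambda(h)} .
\end{equation}
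Thus $s_\lambda(h)=\sgn\sin(\lambda h)$ outside the set of boundaries $\mathcal B_\lambda=(\pi/\lambda)\mathbb Z$. We include the ordinary perceptron as $\lambda=0$, with $k_0(h)=-\mathbf 1\{h<0\}$ and $\mathcal B_0=\{0\}$. Let $\varphi$ and $\Phi$ be the standard normal density and distribution function. As in Ref.~\cite{Benatti}, put
\begin{equation}
\Theta_\lambda=\sum_{b\in\mathcal B_\lambda}\varphi(b).
\end{equation}
This quantity increases with $\lambda$ and lies between two positive multiples of $1+\lambda$.

A \emph{quantum example} is the $(N+1)$-qubit state
\begin{equation}
|\Psi_\bw\rangle=2^{-N/2}\sum_\bx|\bx\rangle\otimes\bigl|s_\lambda(\bw\cdot\bx/\sqrt N)\bigr\rangle ,
\label{eq:example}
\end{equation}
where $\sigma_z^{(j)}|\bx\rangle=x_j|\bx\rangle$. Measuring $\sigma_z$ on every qubit returns one classical example of Ref.~\cite{Benatti}. The two problems therefore differ only in the coherence of the data.

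\section{Teacher-student setting}
The teacher $\bw$ is uniform on the sphere. A \emph{student} is any measurement on $|\Psi_\bw\rangle^{\otimes P}$ with a classical outcome. The student knows $\lambda$, makes no queries, and has no access to the preparation circuit.

When the outcome is a vector $\widehat\bw$ on the sphere, we score it by the overlap
\begin{equation}
q_N=|\widehat\bw\cdot\bw|/N .
\end{equation}
When the outcome is an arbitrary hypothesis $H:\{\pm1\}^N\to\{\pm1\}$, we score it by its error on a fresh input. The optimal generalization error is
\begin{equation}
\varepsilon^{\rm opt}_{N,P}=\inf_{\rm students}\E\,\PP_\bx\bigl[H(\bx)\ne s_\lambda(\bw\cdot\bx/\sqrt N)\bigr],
\end{equation}
where $\E$ averages over the teacher and the outcome. With classical data the posterior determines the optimal student. With quantum data a posterior exists only after a measurement has been chosen, and this choice is the problem to be solved.

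\section{Single-site solution}
Let $\bt=(\tau_i)$ be a real sequence with $\sum_i\tau_i^2<\infty$. The \emph{single-site channel} encodes one weight $W\sim\mathcal N(0,1)$ in the state
\begin{equation}
|\chi_\bt(W)\rangle=\bigotimes_i\ee^{\ii\tau_iW\sigma_z}|+\rangle ,
\label{eq:channel}
\end{equation}
where $\sigma_x|+\rangle=|+\rangle$. Define
\begin{equation}
\mmse(\bt)=\inf\E(W-\widehat W)^2,\quad r(\bt)=1-\mmse(\bt),
\end{equation}
with the infimum over all measurements of~\eqref{eq:channel} with a real outcome $\widehat W$. This is the one-parameter Bayesian problem solved by Personick~\cite{Personick}.

In the theorems, $\bt$ is the Poisson process on $\R\setminus\{0\}$ with intensity
\begin{equation}
\frac{\de\tau}{\pi\tau^2},
\label{eq:intensity}
\end{equation}
that is, the set of jumps of a standard Cauchy process in unit time. The rescaled process $a\bt$ has $a$ times this intensity.

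Two more quantities enter the solution. For independent standard Gaussians $t$ and $z$, set
\begin{align}
\bar s_r(t)&=\E_z\,s_\lambda\bigl(\sqrt r\,t+\sqrt{1-r}\,z\bigr),\nonumber\\
\eB(r)&=\tfrac12-\tfrac12\E_t|\bar s_r(t)| .
\label{eq:bayes}
\end{align}
This is the error of the best guess of the label from a field with correlation $\sqrt r$ to the teacher's. In the notation of Ref.~\cite{Benatti}, $\bar s_r=2\psi_\lambda(r,\cdot)-1$. Finally, let $\nu_\bt$ be the law of $\sum_i\pm\tau_i$ with independent fair signs, at fixed $\bt$. With $I(p)=\int p'^2/p$ the Fisher information, put
\begin{equation}
c_*=\frac{1}{\sqrt{2\pi}}\,\E\sqrt{I(\nu_\bt)} .
\end{equation}
We show in Appendix~\ref{sec:scalar} that $(2\pi)^{-1/2}\le c_*<\infty$.

\section{Results}
\emph{Optimal overlap.}---The first result allows the frequency to grow with the dimension.

\begin{thm}\label{thm:overlap}
Let $N\to\infty$ with $0\le\lambda=o(\sqrt N)$ and
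\begin{equation}
P\,\Theta_\lambda/\sqrt N\longrightarrow a\in(0,\infty).
\label{eq:scaling}
\end{equation}
For every continuous nondecreasing $U:[0,1]\to\R$,
\begin{equation}
\sup_{\rm students}\E\,U(q_N)\longrightarrow\E\,U\bigl(\sqrt{r(a\bt)}\bigr).
\end{equation}
The limit is attained to any fixed accuracy by a student that makes $O(P)$ single-qubit measurements, followed by at most $N$ measurements on a bounded number of qubits each. The latter are taken from a finite list independent of $N$.
\end{thm}

The variable $r(a\bt)$ is not almost surely constant (Appendix~\ref{sec:scalar}), so the optimal overlap is not self-averaging. The frequency enters only by multiplying the load by $\Theta_\lambda$, whereas classically it suppresses the initial signal by a factor of order $\lambda^2\ee^{-\lambda^2}$~\cite{Benatti}. At $\lambda=N^{0.49}$, for instance, order $N^{0.01}$ quantum examples give an overlap close to one.

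\emph{Exact learning curve.}---At fixed frequency, the optimum over all measurements and all hypotheses is as follows.

\begin{thm}\label{thm:curve}
Fix $\lambda\ge0$ and let $P/\sqrt N\to\beta\in(0,\infty)$. Then
\begin{equation}
\varepsilon^{\rm opt}_{N,P}\longrightarrow\mathcal E_\lambda(\beta)\coloneqq\E\,\eB\bigl(r(\beta\Theta_\lambda\bt)\bigr).
\label{eq:curve}
\end{equation}
This value is attained to any fixed accuracy with $O(N)$ measurements of bounded size and polynomial classical processing. The function $\mathcal E_\lambda$ is continuous and nonincreasing, and tends to $1/2$ as $\beta\to0$. For all $\lambda$ and $\beta$,
\begin{equation}
\mathcal E_\lambda(\beta)\le\frac{c_*}{\beta},\qquad\text{and}\qquad\lim_{\beta\to\infty}\beta\,\mathcal E_\lambda(\beta)=c_* .
\label{eq:universal}
\end{equation}
\end{thm}

The transition and the hard phase are thus absent at every frequency. The law $c_*\sqrt N/P$ replaces the classical laws $0.625\,N/P$ for Gibbs students~\cite{Seung,Benatti} and $0.442\,N/P$ for the Bayes-optimal ordinary perceptron~\cite{Opper}.

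\emph{Origin of the random frequencies.}---Consider a few input qubits of one example and trace out everything else. Two input configurations stay coherent unless a decision boundary separates them, so the off-diagonal matrix elements decrease linearly in the difference of their fields. A linear cusp is the Fourier transform of a $\tau^{-2}$ tail. The qubits therefore look like $\bigotimes_j\ee^{\ii\tau w_j\sigma_z}|+\rangle$ with a common random frequency $\tau$, which is of order one with probability of order $\Theta_\lambda/\sqrt N$ (Appendix~\ref{sec:layers}). In the regime~\eqref{eq:scaling}, a bounded number of examples carry almost all the useful information. The student finds them by measuring a few sites (Appendix~\ref{sec:student}).

The harder statement is that no collective measurement does better. We prove it by placing the teacher's weights in a quantum register. The reduced state of a few weights becomes a mixture of product states, as in the quantum de Finetti theorem~\cite{HM}, and the frequencies can be read off from other weights. Uhlmann's theorem then turns any student into a student for independent copies of the channel~\eqref{eq:channel} (Appendix~\ref{sec:converse}). The generalization error is treated in Appendix~\ref{sec:generr}.

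\emph{Arbitrary teachers.}---The last result holds at finite $N$ and uses no prior. ``Learning to error $\epsilon$'' means returning, with probability at least $0.9$, a hypothesis with error at most $\epsilon$ on uniform inputs.

\begin{thm}\label{thm:worst}
There are absolute constants $c,C>0$ such that the following hold for $N\ge2$ and $0<\epsilon\le1/4$, using only nonadaptive single-qubit Pauli measurements.

(a) Every halfspace $\sgn(b+\bm\theta\cdot\bx)$ on $\{\pm1\}^N$ can be learned to error $\epsilon$ from $C_\epsilon\sqrt N\ln N$ quantum examples in time $C_\epsilon\,{\rm poly}(N)$, where $C_\epsilon=\exp(C\ln^3(1/\epsilon))$. Any student, with any measurement, needs $\Omega(\sqrt N)$ examples.

(b) Let $\lambda>0$, and let $\be$ be a unit vector with $(1+\lambda)\|\be\|_\infty\le c\,\epsilon^2/\ln(1/\epsilon)$. Then $s_\lambda(\be\cdot\bx)$ can be learned to error $\epsilon$ in polynomial time from
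\begin{equation}
C(1+\lambda)\sqrt N\ln N\;\epsilon^{-2}\ln(1/\epsilon)
\end{equation}
quantum examples.
\end{thm}

For spherical teachers and fixed $\epsilon$, part (b) covers frequencies up to a constant times $\sqrt{N/\ln N}$. The message-passing threshold of Ref.~\cite{Benatti}, extrapolated to growing $\lambda$, is superpolynomial as soon as $\lambda\gg\sqrt{\ln N}$.

The mechanism is tied to the fragmentation of the version space described in that work. A classical label reveals only the parity of the fringe index. The one- and two-qubit marginals of a quantum example determine the Hebb vector $\E[\bx\,k_\lambda(h)]$ of the fringe index itself, up to a global sign (Appendix~\ref{sec:worst}).

\section{Discussions}
The statistical cost of a periodic readout depends on how the data are supplied. When the examples are coherent, each additional decision boundary raises the rate of informative examples. This gain compensates for the greater sensitivity of the rule to misalignment, which is why the bound~\eqref{eq:universal} does not involve $\lambda$. The separation from classical data is unconditional: a classical label carries at most one bit, and a nonzero overlap requires order $N$ bits.

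We have assumed noiseless examples and a student that stores a classical hypothesis. The effect of decoherence remains open, as does the performance of students that keep quantum data until the test input arrives. We do not have a closed form for $c_*$, and we do not expect the dependence on $\epsilon$ and $\lambda$ in Theorem~\ref{thm:worst} to be optimal.

\clearpage
\appendix
\onecolumngrid

\section{The single-site channel}\label{sec:scalar}
This appendix establishes the continuity of $\mmse$ and bounds it by Fisher informations. Throughout the appendices, $C$ and $c$ are positive constants that may change from line to line, Hilbert spaces are separable, and trace distance means half the trace norm. We use two standard facts.
\begin{itemize}
\item[(U)] If unit vectors $\Omega\in A\otimes B$ and $\Omega'\in A\otimes B'$ have marginals on $A$ at trace distance $d$, then some channel from $B'$ to $B$ maps $\Omega'$ to within trace distance $\sqrt{2d}$ of $\Omega$. This is Uhlmann's theorem~\cite{Uhlmann} combined with the usual inequalities between fidelity and trace distance.
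\item[(W)] Density operators that converge weakly to a density operator converge in trace norm~\cite{DellAntonio}.
\end{itemize}
The states~\eqref{eq:channel} have scalar products $K_\bt(W-W')$, where $K_\bt(u)=\prod_i\cos(\tau_iu)$ is the characteristic function of $\nu_\bt$. Define
\begin{equation}
\Omega_\bt=\int\de W\sqrt{\varphi(W)}\,|W\rangle\otimes|\chi_\bt(W)\rangle,\qquad
G_\bt(W,W')=\sqrt{\varphi(W)\varphi(W')}\,K_\bt(W-W').
\end{equation}
The operator $G_\bt$ on $L^2(\R)$ is the first marginal of $\Omega_\bt$, and measuring position on that factor reproduces the channel. Moreover $G_\bt$ is the mixture of the states $\ee^{\ii uW}\sqrt{\varphi(W)}$ with $u\sim\nu_\bt$. The momentum $D=-\ii\partial_W$ therefore has law $\nu_\bt*\mathcal N(0,\frac14)$ in the state $G_\bt$.

We will need the bounded loss $\ell_L(u)=\min(u^2,4L^2)$, whose optimal mean we call $\mmse_L(\bt)$. After clipping an estimate $\widehat W$ to $[-L,L]$, its squared error is at most $\ell_L(W-\widehat W)+4W^2\mathbf 1\{|W|>L\}$. Hence
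\begin{equation}
\mmse(\bt)-\eta_L\le\mmse_L(\bt)\le\mmse(\bt),\qquad\eta_L\coloneqq4\E[W^2;|W|>L]\xrightarrow[L\to\infty]{}0 .
\label{eq:trunc}
\end{equation}

\begin{prop}[Continuity]\label{prop:cont}
$\mmse(\bt)$ is a uniformly continuous function of $G_\bt$ in trace norm. In particular, it is continuous under pointwise convergence of $K_\bt$.
\end{prop}
\begin{proof}
If $G_\bt$ and $G_{\bt'}$ are at trace distance $d$, then (U) and~\eqref{eq:trunc} give $|\mmse(\bt)-\mmse(\bt')|\le\eta_L+4L^2\sqrt{2d}$ for every $L$. The second claim follows from dominated convergence and (W).
\end{proof}
It follows that $a\mapsto r(a\bt)$ is continuous on $[0,\infty)$ and vanishes at $0$. Also, deleting the frequencies with $|\tau_i|\le\eta$ changes $r(\bt)$ by an amount that vanishes as $\eta\to0$.

\begin{prop}[Fisher-information bounds]\label{prop:fisher}
If $I(\nu_\bt)<\infty$, then
\begin{equation}
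\frac1{1+4\sum_i\tau_i^2}\le\frac14\,I\bigl(\nu_\bt*\mathcal N(0,\tfrac14)\bigr)\le\mmse(\bt)\le\frac{I(\nu_\bt)}{4+I(\nu_\bt)},
\label{eq:sandwich}
\end{equation}
and $a^2\mmse(a\bt)\to I(\nu_\bt)/4$ as $a\to\infty$. The two lower bounds hold for every $\bt$.
\end{prop}
\begin{proof}
Both arguments are familiar from covariant estimation~\cite{Holevo}. Let $p$ be the density of $\nu_\bt$. The functions $u\mapsto\ee^{\ii Wu}\sqrt{p(u)}$ have the same scalar products as the states~\eqref{eq:channel}, so an isometry relates the two families. Measuring $-\ii\partial_u$ gives $W$ plus independent centered noise of variance $\int((\sqrt p)')^2=I(\nu_\bt)/4$. The best linear estimate gives the upper bound.

For the lower bound it suffices to treat bounded estimates. After a Naimark dilation, such an estimate is a bounded observable $\widehat W$ on the second factor of $\Omega_\bt$. For smooth compactly supported $F$ we have $[W-\widehat W,F(D)]=\ii F'(D)$, and therefore
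\[
(\E F'(D))^2\le4\,\E(W-\widehat W)^2\;\E F(D)^2 .
\]
The supremum of $(\E F'(D))^2/\E F(D)^2$ is the Fisher information of $D$. The first inequality in~\eqref{eq:sandwich} is the Cram\'er-Rao bound. Finally, scaling gives $I(\nu_\bt*\mathcal N(0,\frac1{4a^2}))\le4a^2\mmse(a\bt)\le I(\nu_\bt)$, and $I$ is weakly lower semicontinuous~\cite[Prop.~3.1]{BCG}.
\end{proof}

\begin{prop}\label{prop:moment}
For the Poisson process~\eqref{eq:intensity}, $\E I(\nu_\bt)<\infty$ and $\E\sqrt{I(\nu_\bt)}\ge1$. For $a>0$, the variable $r(a\bt)$ is not almost surely constant.
\end{prop}
\begin{proof}
Split the points in $[-1,1]$ at random into three independent Poisson processes of equal intensity, and let $K$ be the product of cosines for one of them. The exponential formula for Poisson processes~\cite{LP} gives
\[
\E K(u)^2=\exp\Bigl(-\int_{-1}^1\frac{\sin^2(\tau u)}{3\pi\tau^2}\,\de\tau\Bigr)\le C\ee^{-c|u|}.
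\]
Write $K_{il}$ for the product with the factors $i$ and $l$ omitted. Then $K'(u)^2\le u^2\sum_{i,l}\tau_i^2\tau_l^2K_{il}(u)^2$, and the Mecke formula gives $\E K'(u)^2\le Cu^2\ee^{-c|u|}$. By Plancherel's theorem, $K$ is the characteristic function of a density $p$ with
\[
\E\int(1+y^2)p'(y)^2\,\de y=\frac1{2\pi}\E\int\bigl(|uK|^2+|(uK)'|^2\bigr)\de u<\infty .
\]
Thus $\E\|p'\|_1<\infty$ by the Cauchy-Schwarz inequality. A sum of three independent variables whose densities have total variations $b_1,b_2,b_3$ has Fisher information at most $(b_1b_2+b_1b_3+b_2b_3)/2$~\cite[Prop.~4.1]{BCG}. Adding the remaining independent terms cannot increase it. Hence $\E I(\nu_\bt)\le\frac32(\E\|p'\|_1)^2<\infty$.

The exponential formula also gives $\E\exp(-s\sum_i\tau_i^2)=\exp(-2\sqrt{s/\pi})$, so $\sum_i\tau_i^2$ has the law of $2/(\pi Z^2)$ with $Z\sim\mathcal N(0,1)$. The Cram\'er-Rao bound yields $\E\sqrt{I(\nu_\bt)}\ge\sqrt{\pi/2}\,\E|Z|=1$. By~\eqref{eq:sandwich}, $0<r(a\bt)\le4a^2\sum_i\tau_i^2$ almost surely. The right side takes arbitrarily small values with positive probability, so $r(a\bt)$ is not constant.
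\end{proof}

\section{Boundary layers and random frequencies}\label{sec:layers}
We now work under the hypotheses of Theorem~\ref{thm:overlap} and determine how the examples depend on finitely many weights. Note that $P\to\infty$ and $P=O(\sqrt N)$.

Write $\bw=\sqrt N\bg/\|\bg\|$ with $\bg$ standard Gaussian. Fix $M$ and split $\bg=(\bW,\bg')$ and $\bx=(\bxi,\by)$ into the first $M$ and the last $n=N-M$ coordinates. The unit vector $\bv=\bg'/\|\bg'\|$ is uniform and independent of $(\bW,\|\bg'\|)$. Define
\begin{equation}
Y=\bv\cdot\by,\qquad h^0=Y+\frac{\bW\cdot\bxi}{\sqrt N},\qquad
F_\bv(u)=\E_\by\Bigl[k_\lambda\Bigl(Y+\frac u{\sqrt N}\Bigr)-k_\lambda(Y)\Bigr].
\end{equation}
Let $\Psi^0_{\bW,\bv}$ be the quantum example of the \emph{auxiliary teacher} $s_\lambda(h^0)$.

\begin{prop}[Boundary layers]\label{prop:layers}
(a) For each fixed $u$, $PF_\bv(u)\to au$ in mean square over $\bv$.
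(b) For each fixed $\bW$, $P\cdot\PP_\bx[s_\lambda(h)\ne s_\lambda(h^0)]\to0$ in probability.
\end{prop}
\begin{proof}
A unit interval contains at most $1+\lambda$ boundaries. Hence, uniformly in $\lambda$,
\begin{equation}
\#\{b\in\mathcal B_\lambda:|b|\le L\}\le C(1+L)\Theta_\lambda,\qquad
\frac1{\Theta_\lambda}\sum_{b\in\mathcal B_\lambda,\,|b|>L}(1+|b|)\,\ee^{-b^2/16}\xrightarrow[L\to\infty]{}0 .
\label{eq:tails}
\end{equation}

(a) Take $u>0$; negative $u$ is treated in the same way. For large $N$ the intervals $[b-u/\sqrt N,b)$, $b\in\mathcal B_\lambda$, are disjoint, and $F_\bv(u)$ is the probability over $\by$ that $Y$ lies in their union. At fixed $\by$, the density of $Y$ under $\bv$ is proportional to $(1-z^2/n)_+^{(n-3)/2}$. It converges to $\varphi$ locally uniformly and is at most $C\ee^{-z^2/8}$. By~\eqref{eq:tails}, $\E F_\bv(u)=(1+o(1))\Theta_\lambda u/\sqrt N$.

For the second moment take independent $\by,\by'$ and put $\rho=\by\cdot\by'/n$. The event $|\rho|>n^{-1/4}$ has probability at most $2\ee^{-\sqrt n/2}=o(P^{-2})$. Outside it, the pair $(\bv\cdot\by,\bv\cdot\by')$ has density
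\[
\frac{n-2}{2\pi n\sqrt{1-\rho^2}}\Bigl(1-\frac{z^2-2\rho zz'+z'^2}{n(1-\rho^2)}\Bigr)_+^{(n-4)/2}.
\]
Uniformly in such $\rho$, this converges locally uniformly to $\varphi(z)\varphi(z')$ and is at most $C\ee^{-(z^2+z'^2)/8}$. Using~\eqref{eq:tails} again, $P^2\,\E F_\bv(u)^2\to a^2u^2$.

(b) We have $h=(\|\bg'\|Y+\bW\cdot\bxi)/\|\bg\|$. With probability tending to one, $|\|\bg'\|-\sqrt N|\le N^{1/4}$. Then $|h-h^0|\le C(1+|Y|)N^{-3/4}$, with $C$ depending on $\bW$. If the labels differ, some boundary $b$ lies between $h$ and $h^0$. Since $|Y|\le\sqrt N$, for large $N$ this forces $|Y-b|\le1$ and $|h^0-b|\le C(1+|b|)N^{-3/4}$. Averaging over $\bv$ and summing over $b$ bounds the disagreement probability by $C\Theta_\lambda N^{-3/4}=o(1/P)$.
\end{proof}

The scalar product of two quantum examples is one minus the disagreement probability of their rules. By (b), the trace distance between $\Psi_\bw^{\otimes P}$ and $(\Psi^0_{\bW,\bv})^{\otimes P}$ tends to zero in probability. \emph{Passing to the auxiliary teacher therefore changes the joint law of $\bW$ and the student's outcome by $o(1)$ in total variation, uniformly over students.}

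For fixed $u,u'$ and large $N$ we have $\lambda|u-u'|/\sqrt N<\pi$. The fringe indices of $Y+u/\sqrt N$ and $Y+u'/\sqrt N$ then differ by at most one, in a direction independent of $\by$. Hence
\begin{equation}
\PP_\by\bigl[s_\lambda(Y+u/\sqrt N)\ne s_\lambda(Y+u'/\sqrt N)\bigr]=|F_\bv(u)-F_\bv(u')| .
\label{eq:cusp}
\end{equation}
We apply this identity first to two teachers, and then to two inputs.

\begin{prop}[Scalar products]\label{prop:gram}
For fixed $\bW,\bW'\in\R^M$,
\[
\E_\bv\langle\Psi^0_{\bW',\bv}|\Psi^0_{\bW,\bv}\rangle^P\longrightarrow\E\prod_{j=1}^MK_{a\bt}(W_j-W_j').
\]
\end{prop}
\begin{proof}
Put $\bm\Delta=\bW-\bW'$. By~\eqref{eq:cusp}, the scalar product is $1-\E_\bxi|F_\bv(\bW\cdot\bxi)-F_\bv(\bW'\cdot\bxi)|$. Its $P$th power is bounded and converges in probability to $\exp(-a\E_\bxi|\bm\Delta\cdot\bxi|)$. The identity $|u|=\int(1-\cos\tau u)\,\de\tau/(\pi\tau^2)$ gives Haagerup's representation~\cite{Haagerup}
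\[
\E_\bxi|\bm\Delta\cdot\bxi|=\int_\R\Bigl(1-\prod_j\cos(\tau\Delta_j)\Bigr)\frac{\de\tau}{\pi\tau^2}.
\]
The exponential formula for the process $a\bt$ concludes the proof.
\end{proof}

\begin{prop}[Random frequencies]\label{prop:freq}
Let $t_1,\dots,t_P$ be independent with the Fej\'er density $(1-\cos t)/(\pi t^2)$, and put $\tau_\mu=at_\mu/P$. Given $\bW$, the joint state of the first $M$ input qubits of all $P$ examples is at trace distance $o(1)$ from the mixture over $(\tau_\mu)$ of
\begin{equation}
\bigotimes_{\mu=1}^P\bigotimes_{j=1}^M\ee^{\ii\tau_\mu W_j\sigma_z}|+\rangle .
\label{eq:model}
\end{equation}
For each $\eta>0$, the $\tau_\mu$ of modulus larger than $\eta$ converge in law to the corresponding points of $a\bt$, and $\E\sum_\mu\tau_\mu^2\mathbf 1\{|\tau_\mu|\le\eta\}\le4a\eta/\pi$.
\end{prop}
\begin{proof}
For the auxiliary teacher, Eq.~\eqref{eq:cusp} shows that the reduced state of one example has matrix elements $2^{-M}(1-|F_\bv(\bW\cdot\bxi)-F_\bv(\bW\cdot\bxi')|)$. The Fej\'er law has characteristic function $(1-|u|)_+$. The state is therefore exactly the mixture over $t$ of the vectors $2^{-M/2}\sum_\bxi\ee^{\ii tF_\bv(\bW\cdot\bxi)}|\bxi\rangle$.

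Replacing $F_\bv(u)$ by $au/P$ gives one factor of~\eqref{eq:model}. Purify both mixtures with a register holding $t$. The purifications have scalar product
\[
\E_\bxi\bigl(1-|F_\bv(\bW\cdot\bxi)-a\bW\cdot\bxi/P|\bigr)_+ ,
\]
whose $P$th power tends to one in probability by Proposition~\ref{prop:layers}(a). Finally, $P$ times the density of $\tau_\mu$ equals $a(1-\cos(P\tau/a))/(\pi\tau^2)$. This gives the moment bound and, by the Riemann-Lebesgue lemma, the Poisson limit.
\end{proof}

\section{Bound on all collective measurements}\label{sec:converse}
Here we prove the upper bound in Theorem~\ref{thm:overlap}. We allow the student to return a subspace, since this form is needed for the generalization error.

\begin{prop}[Independent sites]\label{prop:strong}
Fix a sequence $\bt$ and let $W_1,\dots,W_n$ be independent standard Gaussians. For every measurement of $\bigotimes_j\chi_\bt(W_j)$ and every $\epsilon>0$,
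\[
\PP\Bigl[\frac1n\sum_j\ell_L(W_j-\widehat W_j)\le\mmse_L(\bt)-\epsilon\Bigr]\le\exp\Bigl(-\frac{n\epsilon^2}{32L^4}\Bigr).
\]
\end{prop}
\begin{proof}
For $s>0$, call $\E\prod_j\ee^{-s\ell_L(W_j-\widehat W_j)}$ the gain, and let $\gamma$ be its supremum for one site. Then $\gamma\le1-s\mmse_L(\bt)+8s^2L^4$. We claim that the gain for $n$ sites is at most $\gamma^n$.

By rounding and bounded convergence, it suffices to consider a measurement $\{M_\bu\}$ with finitely many outcomes $\bu\in\R^n$. Define the positive operators
\[
R(u)=\E\bigl[\ee^{-s\ell_L(W-u)}|\chi_\bt(W)\rangle\langle\chi_\bt(W)|\bigr],\qquad
M'_{u_1}=\sum_{u_2,\dots,u_n}\Tr_{2,\dots,n}\bigl[M_\bu\,(\mathbb I\otimes R(u_2)\otimes\cdots\otimes R(u_n))\bigr].
\]
The gain is $\sum_{u_1}\Tr[M'_{u_1}R(u_1)]$. For any state $\rho$ of the first site, $\sum_{u_1}\Tr[M'_{u_1}\rho]$ is the gain of a measurement on $n-1$ sites that uses $\rho$ as an ancilla. By induction, $\sum_{u_1}M'_{u_1}\le\gamma^{n-1}\mathbb I$. The operators $M'_{u_1}/\gamma^{n-1}$ can thus be completed to a measurement, which proves the claim. Markov's inequality with $s=\epsilon/(16L^4)$ gives the result.
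\end{proof}

\begin{prop}[Simulation]\label{prop:sim}
Assume the hypotheses of Theorem~\ref{thm:overlap}, and fix $n$ and $\epsilon,\delta>0$. There is a function $\bt^\circ$ of $\bt$, taking finitely many values, with the following properties.

(i) $\PP[|\mmse(\bt^\circ)-\mmse(a\bt)|>\epsilon]\le\delta$.

(ii) For all large $N$ and every student, the joint law of $(g_1,\dots,g_n)$ and the outcome is within $C\sqrt\delta$, in total variation, of the joint law of $(W_1,\dots,W_n)$ and the outcome of some measurement of $\bigotimes_{j\le n}\chi_{\bt^\circ}(W_j)$. Here the $W_j$ are standard Gaussians, independent of each other and of $\bt^\circ$, the measurement may depend on $\bt^\circ$, and $C$ is absolute.
\end{prop}
\begin{proof}
The density operators form a separable metric space. Partition it into finitely many Borel cells, all of small diameter except one, which contains $G_{a\bt}$ with probability at most $\delta$. In each cell $\kappa$ of positive probability $p_\kappa$, choose a representative $G_{\bt_\kappa}$. Set $\bt^\circ=\bt_\kappa$ when $G_{a\bt}$ lies in $\kappa$. If the diameters are small enough, Proposition~\ref{prop:cont} gives (i), and $G_{a\bt}^{\otimes n}$ is within $\delta$ of $G_{\bt^\circ}^{\otimes n}$ outside the exceptional cell.

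Momentum measurements on copies of $G_{a\bt}$ give conditionally independent samples with characteristic function $\ee^{-u^2/8}K_{a\bt}(u)$. By the law of large numbers, an infinite sample determines $K_{a\bt}$, and hence the cell, almost surely. By martingale convergence, some finite number $n'$ of samples gives an estimate $\hat\kappa$ of the cell that is wrong with probability at most $\delta$.

Take $M=n+n'$ and pass to the auxiliary teacher. Consider the unit vector
\[
\Omega_N=\int\de\bW\prod_{j\le M}\sqrt{\varphi(W_j)}\;|\bW\rangle_{AE}\otimes\bigl|\bv\mapsto(\Psi^0_{\bW,\bv})^{\otimes P}\bigr\rangle_B .
\]
Register $A$ holds $W_1,\dots,W_n$ and $E$ holds the next $n'$ weights. Register $B$ is the space of square-integrable functions of $\bv$ with values in the space of the examples. Measuring positions on $A$ and applying the student to $B$ gives, up to $o(1)$, the first law in (ii).

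By Proposition~\ref{prop:gram} and (W), the marginal of $\Omega_N$ on $AE$ converges in trace norm to $\E\,G_{a\bt}^{\otimes M}$. Measure $\hat\kappa$ on $E$ and record it in a register $Q$. Implement this by an isometry $E\to QE'$, which leaves the marginal on $AB$ unchanged. For large $N$, the marginal on $AQ$ is within $C\delta$ of
\[
\sum_\kappa p_\kappa\,G_{\bt_\kappa}^{\otimes n}\otimes|\kappa\rangle\langle\kappa|_Q,\qquad\text{which is purified by}\qquad
\Omega^\circ=\sum_\kappa\sqrt{p_\kappa}\;\Omega_{\bt_\kappa}^{\otimes n}\otimes|\kappa\rangle_Q|\kappa\rangle_{Q'} .
\]
By (U), some channel from $Q'$ and the $n$ single-site systems to $BE'$ maps $\Omega^\circ$ to within $C\sqrt\delta$ of the actual state. Discard $E'$ and $Q$, which makes $Q'$ a classical record of $\kappa$. The channel followed by the student's measurement is the measurement required in (ii).
\end{proof}

\begin{prop}\label{prop:converse}
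Assume the hypotheses of Theorem~\ref{thm:overlap}, and fix $d$. Consider any sequence of students returning subspaces $V\subset\R^N$ of dimension at most $d$, and put $q_N=\|\Pi_V\bw\|/\sqrt N$, with $\Pi_V$ the orthogonal projection. Then $\limsup\E U(q_N)\le\E U(\sqrt{r(a\bt)})$ for every continuous nondecreasing $U$.
\end{prop}
\begin{proof}
Fix $x\in(0,1)$ and $\epsilon>0$, and choose $L$ with $\eta_L\le\epsilon$. The student can convert $V$ into a list $\widehat\bW^1,\dots,\widehat\bW^J$ that is a $\sqrt{\epsilon N}$-net of the ball of radius $\sqrt N$ in $V$, with $J=J(d,\epsilon)$. One member of the list satisfies $\|\widehat\bW^i-\bw\|^2/N\le1-q_N^2+\epsilon$. Since $\|\bw-\bg\|/\sqrt N\to0$ in probability,
\[
\PP[q_N>x]\le\PP\Bigl[\min_i\frac1N\sum_{j\le N}\ell_L(g_j-\widehat W^i_j)\le y\Bigr]+o(1),\qquad y=1-x^2+2\epsilon .
\]
Let the student permute the sites uniformly at random before measuring, and undo the permutation afterwards. This preserves the probability on the right and makes the sites exchangeable. By Chebyshev's inequality, all $J$ averages are then within $\epsilon$ of the averages over the first $n$ sites, except with probability $16JL^4/(n\epsilon^2)$.

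Apply Proposition~\ref{prop:sim} to these $n$ sites. If $\mmse(\bt^\circ)>y+3\epsilon$, then $y+\epsilon<\mmse_L(\bt^\circ)-\epsilon$ by~\eqref{eq:trunc}, and Proposition~\ref{prop:strong} applies to each member of the list. Therefore
\[
\limsup_N\PP[q_N>x]\le\PP[\mmse(a\bt)\le y+4\epsilon]+\delta+C\sqrt\delta+J\ee^{-n\epsilon^2/(32L^4)}+\frac{16JL^4}{n\epsilon^2}.
\]
Let $\delta\to0$, then $n\to\infty$, then $\epsilon\to0$. We obtain $\limsup\PP[q_N>x]\le\PP[r(a\bt)\ge x^2]$. Integration against $\de U(x)$ and Fatou's lemma finish the proof.
\end{proof}

\section{An optimal student}\label{sec:student}
We next construct a student that meets this bound. It has a threshold $\eta$ and uses $2M$ reference sites. Let $p(\tau)=\E\sin^2(\tau W)=(1-\ee^{-2\tau^2})/2$, which is strictly increasing in $|\tau|$.
\begin{enumerate}
\item In every example, measure $\sigma_x$ on the first $M$ qubits and $\sigma_y$ on the next $M$.
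\item Let $f_\mu$ be the fraction of outcomes $\sigma_x=-1$ in example $\mu$. Select the example if $f_\mu>p(\eta)$, and define $|\hat\tau_\mu|$ by $p(\hat\tau_\mu)=f_\mu$.
\item Give $\hat\tau_\mu$ the sign of the empirical correlation between the $\sigma_y$ outcomes of example $\mu$ and those of the first selected example. Round $(\hat\tau_\mu)$ to a point $\bt'$ of a fixed finite grid, and put $\hat r=r(\bt')$.
\item At each remaining site $j$, apply a nearly optimal measurement for the channel $\chi_{\bt'}$ to the $j$th qubits of the selected examples. Call the result $\widehat W_j$.
\end{enumerate}
The reference sites receive $\widehat W_j=0$. If some $f_\mu\ge1/2$, or if the estimates fall outside the range of the grid, the student returns $\widehat\bW=0$ and $\hat r=0$.

\begin{prop}\label{prop:student}
Assume the hypotheses of Theorem~\ref{thm:overlap}. For each $\delta>0$, the parameters can be chosen independently of $N$ so that the $\widehat W_j$ are uniformly bounded and the following holds for large $N$, with $C$ absolute. The laws of $\hat r$ and $r(a\bt)$ admit a coupling with $\E|\hat r-r(a\bt)|\le C\delta$, and
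\begin{equation}
\PP\Bigl[\min_\pm\|\bw\pm\widehat\bW\|^2/N>1-\hat r+C\delta\Bigr]\le C\delta .
\label{eq:achieve}
\end{equation}
\end{prop}
\begin{proof}
\emph{Parameters.} Choose $L$ with $\eta_L\le\delta$. By Proposition~\ref{prop:cont}, we can choose $\eta$ so that deleting the points of modulus at most $\eta$ changes $r(a\bt)$ by at most $\delta$ in mean. Choose $K$ and $T$ so that, with probability at least $1-\delta$, at most $K$ points remain and all lie in $[-T,T]$. Use a grid of mesh $\zeta$ in $\bigcup_{k\le K}[-T-1,T+1]^k$. For each grid point $\bt'$, fix a measurement with finitely many outcomes in $[-L,L]$ and mean squared error at most $\mmse(\bt')+2\delta$.

Moving each frequency by at most $\zeta$ moves $\chi_{\bt'}(W)$ by at most $\sqrt K\zeta|W|$ in trace distance. The squared error is at most $(L+|W|)^2$. For small $\zeta$, such a move therefore changes the mean squared error by at most $\delta$. By Proposition~\ref{prop:cont}, it also changes $r$ by at most $\delta$.

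\emph{Identification of the frequencies.} We work first in the model~\eqref{eq:model}. Let $0<\eta'<\eta$. Since $\E[f_\mu|\tau_\mu]\le\tau_\mu^2$, Markov's inequality bounds the expected number of selected examples with $|\tau_\mu|\le\eta'$ by $4a\eta'/(\pi p(\eta))$, for all $M$ and $N$. Choose $\eta'$ to make this at most $\delta$.

The other frequencies converge in law to a finite Poisson process, which has no point at $\pm\eta$. For these frequencies, the law of large numbers gives $f_\mu\to p(\tau_\mu)$ as $M\to\infty$. Likewise, the correlation of the $\sigma_y$ outcomes of two distinct examples tends to
\[
\E[\sin(2\tau_\mu W)\sin(2\tau_{\mu'}W)]=\ee^{-2(\tau_\mu^2+\tau_{\mu'}^2)}\sinh(4\tau_\mu\tau_{\mu'}),
\]
which has the sign of $\tau_\mu\tau_{\mu'}$. We can thus fix $M$ so that, for large $N$, the following holds with probability at least $1-C\delta$. The selected examples are exactly those with $|\tau_\mu|>\eta$, and $|\tau'_\mu-\varsigma\tau_\mu|\le\zeta$ for all of them, with one common sign $\varsigma$. Since $r$ is even, this proves the claim about $\hat r$.

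Condition on the frequencies and on the reference data, within this event. Any $n$ further sites are then independent and identically distributed in the model~\eqref{eq:model}. Because $\chi_\bt(W)=\chi_{\varsigma\bt}(\varsigma W)$, each has $\E(W_j-\varsigma\widehat W_j)^2\le1-\hat r+3\delta$.

\emph{Return to the true model.} The non-reference sites are exchangeable, and the variables $(g_j\pm\widehat W_j)^2$ have bounded second moments. For either sign, their average over all these sites is therefore within $O(n^{-1/2})$, in $L^2$, of their average over $n$ fixed sites. The latter average and $\hat r$ involve only $2M+n$ sites, so Proposition~\ref{prop:freq} gives their joint law up to $o(1)$. Taking $n$ large and using $\|\bw-\bg\|/\sqrt N\to0$ yields~\eqref{eq:achieve}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:overlap}]
The upper bound is Proposition~\ref{prop:converse} with $d=1$. For the lower bound, normalize $\widehat\bW$, choosing any direction if it vanishes. Then $1-q_N^2\le\min_\pm\|\bw\pm\widehat\bW\|^2/N$, so $q_N^2\ge\hat r-C\delta$ with probability at least $1-C\delta$. Let $\delta\to0$.
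\end{proof}
Since $\limsup\E q_N^2\le\E r(a\bt)$, this student also estimates its own overlap:
\begin{equation}
\limsup_N\E|q_N^2-\hat r|\le C\delta .
\label{eq:calibrated}
\end{equation}

\section{Generalization error and asymptotic analysis}\label{sec:generr}
In this appendix $\lambda$ is fixed and $a=\beta\Theta_\lambda$. We describe the function~\eqref{eq:bayes} and then prove Theorem~\ref{thm:curve}.

\begin{prop}\label{prop:bayes}
The map $r\mapsto\bar s_r$ is continuous from $[0,1]$ to $L^1(\varphi)$. The function $\eB$ is continuous and nonincreasing, $\eB(0)=1/2$, and
\[
\eB(r)\le\sqrt{\frac2\pi}\,\Theta_\lambda\sqrt{\frac{1-r}{r}},\qquad
\lim_{r\to1}\frac{\eB(r)}{\sqrt{1-r}}=\sqrt{\frac2\pi}\,\Theta_\lambda .
\]
\end{prop}
\begin{proof}
Continuity follows from dominated convergence, and $\eB(0)=1/2$ because $s_\lambda$ is odd almost everywhere. For a Brownian motion $B$, the process $\bar s_r(B_r/\sqrt r)=\E[s_\lambda(B_1)|B_r]$ is a martingale. Jensen's inequality then gives monotonicity.

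The guess $s_\lambda(t)$ errs only if the path $t\cos\vartheta+z\sin\vartheta$, $0\le\vartheta\le\arccos\sqrt r$, meets a boundary. By Rice's formula, the mean number of crossings is $\sqrt{2/\pi}\,\Theta_\lambda\arccos\sqrt r$. The upper bound follows from $\arccos\sqrt r\le\sqrt{(1-r)/r}$.

The limit is a boundary-layer computation like the one in Ref.~\cite{Benatti}. Put $\sigma=\sqrt{1-r}$. The noise $\sigma z$ crosses a boundary other than the nearest one with probability $o(\sigma)$, uniformly in $t$. Hence $(1-|\bar s_r(t)|)/2=\Phi(-\dist(\sqrt r\,t,\mathcal B_\lambda)/\sigma)+o(\sigma)$. Integrate around each boundary, using $\int_\R\Phi(-|u|)\,\de u=\sqrt{2/\pi}$.
\end{proof}

We use the central limit theorem in the following form. Take finitely many vectors of norm at most one, with sup norms tending to zero and converging scalar products. Their scalar products with $\bx$ converge jointly to a Gaussian vector. Expectations of bounded functions that are almost surely continuous at the limit converge as well. By passing to subsequences, the error is uniform over the scalar products.

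\begin{proof}[Proof of Theorem~\ref{thm:curve}]
\emph{Lower bound on the error.} Let $\be=\bw/\sqrt N$, and let $\langle\cdot\rangle$ denote the posterior average given the student's hypothesis $H$. Fix $\delta>0$. Let $V$ be spanned by the eigenvectors of $\langle\be\be^{\mathsf T}\rangle$ with eigenvalue larger than $\delta$. This matrix has unit trace, so $\dim V\le1/\delta$. Write $\be=\bu+\bz$ with $\bu=\Pi_V\be$. For two independent posterior samples, $\langle(\bz^1\cdot\bz^2)^2\rangle$ is the sum of the squares of the remaining eigenvalues, and so is at most $\delta$.

A unit eigenvector $\bm f$ with eigenvalue $\mu>\delta$ satisfies $\bm f=\langle(\be\cdot\bm f)\be\rangle/\mu$. Hence $\|\bm f\|_\infty\le\langle\|\be\|_\infty\rangle/\delta$ and $\|\bu\|_\infty\le\langle\|\be\|_\infty\rangle/\delta^2$. Since $\E\|\be\|_\infty\to0$, the central limit theorem applies to both $\be$ and $\bu$.

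Put $A(\bx)=s_\lambda(\be\cdot\bx)$ and $A'(\bx)=\E_Z\,s_\lambda(\bu\cdot\bx+\|\bz\|Z)$, with $Z$ standard Gaussian. Let $\Gamma(\rho)$ be the correlation of the labels of two standard Gaussian fields with covariance $\rho$. It is continuous on $[-1,1]$. Expand $\langle A-A'\rangle^2$ using two posterior samples. One of the four terms involves fields with covariance $\bu^1\cdot\bu^2+\bz^1\cdot\bz^2$, and the other three involve fields with covariance $\bu^1\cdot\bu^2$. Thus
\[
\E\,\E_\bx\langle A-A'\rangle^2=\E\bigl\langle\Gamma(\bu^1\cdot\bu^2+\bz^1\cdot\bz^2)-\Gamma(\bu^1\cdot\bu^2)\bigr\rangle+o(1)\le\omega(\delta)+o(1),
\]
where $\omega(\delta)\to0$ as $\delta\to0$. The student's mean error $\varepsilon$ therefore satisfies
\[
1-2\varepsilon=\E\,\E_\bx H\langle A\rangle\le\E\,\E_\bx|A'|+\sqrt{\omega(\delta)}+o(1)=1-2\E\,\eB(\|\bu\|^2)+\sqrt{\omega(\delta)}+o(1).
\]
The subspace $V$ is a function of the outcome, so Proposition~\ref{prop:converse} applies with $U(q)=-\eB(q^2)$. Letting $\delta\to0$ gives $\liminf\varepsilon^{\rm opt}_{N,P}\ge\mathcal E_\lambda(\beta)$.

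\emph{Upper bound on the error.} Set aside $\lceil\sqrt P\rceil$ examples and run the student of Appendix~\ref{sec:student} on the others. Put $H(\bx)=\sgn\bar s_{\hat r}(\widehat\bW\cdot\bx/\|\widehat\bW\|)$, with an arbitrary value where this is undefined or zero. Measure the reserved examples in the $\sigma_z$ basis and use them to choose between $H$ and $-H$. The expected error is within $o(1)$ of that of the better choice.

If $\hat r\le(C+1)\delta$, with $C$ as in~\eqref{eq:achieve}, the better choice has error at most $1/2$. This exceeds $\eB(\hat r)$ by an amount that vanishes with $\delta$. Otherwise, outside the exceptional event in~\eqref{eq:achieve}, we have $\|\widehat\bW\|\ge\delta\sqrt N/2$, so the normalized vector has sup norm $o(1)$. The variable $\hat r$ takes finitely many values, all smaller than one by~\eqref{eq:sandwich}. For $0<\hat r<1$ the function $\bar s_{\hat r}$ is analytic and not identically zero, so its sign is continuous almost everywhere. The central limit theorem and the oddness of $\bar s_r$ give
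\[
|\E_\bx H(\bx)s_\lambda(\be\cdot\bx)|=\bigl|\E_t[\sgn(\bar s_{\hat r})\,\bar s_{q_N^2}]\bigr|+o(1)\ge1-2\eB(\hat r)-\E_t|\bar s_{\hat r}-\bar s_{q_N^2}|-o(1).
\]
Take expectations and use~\eqref{eq:calibrated} with Propositions~\ref{prop:student} and~\ref{prop:bayes}. Letting $\delta\to0$ proves~\eqref{eq:curve}.

\emph{Shape of the curve.} Continuity and the limit at $\beta=0$ follow from Propositions~\ref{prop:cont} and~\ref{prop:bayes}. The process $(a+a')\bt$ has the law of the union of $a\bt$ with an independent copy of $a'\bt$. Extra qubits can be ignored, so $\mathcal E_\lambda$ is nonincreasing. For $r=r(a\bt)$, Proposition~\ref{prop:fisher} gives $(1-r)/r\le I(\nu_\bt)/(4a^2)$. Hence
\[
\beta\,\eB(r(a\bt))\le\beta\sqrt{\frac2\pi}\,\Theta_\lambda\frac{\sqrt{I(\nu_\bt)}}{2a}=\sqrt{\frac{I(\nu_\bt)}{2\pi}} .
\]
By the limits in Propositions~\ref{prop:fisher} and~\ref{prop:bayes}, the left side tends almost surely to the right side as $\beta\to\infty$. Proposition~\ref{prop:moment} and dominated convergence give~\eqref{eq:universal}.
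\end{proof}

\section{Arbitrary teachers}\label{sec:worst}
This last appendix proves Theorem~\ref{thm:worst}. Let $b\in\R$ and $\|\bm\theta\|_\infty\le\pi/4$, and define
\[
k(\bx)=\lfloor(b+\bm\theta\cdot\bx)/\pi\rfloor,\qquad f=(-1)^k,\qquad\mm=2\,\E[\bx\,k(\bx)] .
\]
Write $d_j=|m_j|$, and let $\varsigma_j=\pm1$ be the sign of $\theta_j$. The function $k$ is monotone in each variable, so $m_j=\varsigma_jd_j$.

\subsection{Estimating the Hebb vector of the fringe index}

\begin{prop}[Two-site marginals]\label{prop:pauli}
In the quantum example of $f$, for $j\ne l$,
\[
\PP[\sigma_x^{(j)}=-1]=d_j/2,\qquad\langle\sigma_y^{(j)}\sigma_y^{(l)}\rangle=\varsigma_j\varsigma_l\min(d_j,d_l).
\]
\end{prop}
The first identity is the known relation between Fourier sampling and influences, used for example in Ref.~\cite{AGY}. The second supplies the signs.
\begin{proof}
The input register has matrix elements $2^{-N}\mathbf 1\{f(\bx)=f(\bx')\}$. Let superscripts denote flipped bits. Flipping one or two bits changes $k$ by at most one, so the indicator that $f$ changes equals the absolute change of $k$. Hence
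\[
\langle\sigma_x^{(j)}\rangle=1-\E|k(\bx)-k(\bx^j)|=1-d_j,\qquad
\langle\sigma_y^{(j)}\sigma_y^{(l)}\rangle=\E\bigl[x_jx_l\,|k(\bx)-k(\bx^{jl})|\bigr].
\]
After changing signs and relabeling, we may assume $\theta_j\ge\theta_l\ge0$. Fix the other inputs and index $k$ by $(x_j,x_l)$. Then $k_{++}\ge k_{+-}\ge k_{-+}\ge k_{--}$, and the last expectation equals
\[
\tfrac12\E[(k_{++}-k_{--})-(k_{+-}-k_{-+})]=\tfrac12\E[(k_{++}-k_{+-})+(k_{-+}-k_{--})]=d_l .
\]
Finally, $d_j-d_l=\E[k_{+-}-k_{-+}]\ge0$.
\end{proof}

\begin{prop}\label{prop:hebb}
Let $N,P\ge2$ and $\Lambda=\ln(NP)$. From $3P$ examples, measured qubit by qubit in fixed Pauli bases, one can compute in polynomial time a vector $\widehat\mm$ such that, with probability at least $0.99$,
\[
\min_\pm\|\widehat\mm\pm\mm\|^2\le C(\|\mm\|_1+\ln P)\,\Lambda/P .
\]
\end{prop}
\begin{proof}
We use three batches of $P$ examples. With suitable constants, all the deviation bounds below hold simultaneously with probability at least $0.99$.

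\emph{Magnitudes.} Measure $\sigma_x$ on all input qubits of the first batch, and let $\hat d_j$ be twice the frequency of $-1$ at site $j$. Bernstein's inequality gives $|\hat d_j-d_j|\le C(\sqrt{d_j\Lambda/P}+\Lambda/P)$. Set $\widehat m_j=0$ if $\hat d_j<C_0\Lambda/P$, with $C_0$ large, and $|\widehat m_j|=\hat d_j$ otherwise. Then $\sum_j(|\widehat m_j|-d_j)^2\le C\|\mm\|_1\Lambda/P$. The retained sites satisfy $\hat d_j/d_j\in[0.99,1.01]$ and $d_j\ge\Lambda/P$.

If no site is retained, we are done. Otherwise let $j_0$ maximize $\hat d_j$, and give it the sign $+$. Divide the other retained sites into $O(\ln P)$ groups, within each of which $\hat d_j$ varies by a factor of at most $1.01$. Consider one group, of size $n$, and let $t$ be its smallest $d_j$. All its $d_j$ lie in $[t,1.1t]$, and $d_{j_0}\ge0.9t$. Put
\[
\Delta=\sqrt{n(1+tn)\Lambda/P}.
\]

\emph{Signs within a group.} Measure $\sigma_y$ on all input qubits of the second batch. By Proposition~\ref{prop:pauli}, the outcome $\bm Y\in\{\pm1\}^n$ on the group has second-moment matrix
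\[
\Sigma=\mathbb I-{\rm diag}(d_j)+S,\qquad S_{jl}=\varsigma_j\varsigma_l\min(d_j,d_l).
\]
We have $\|\bm Y\|^2=n$ and $\|\Sigma\|\le1+1.1tn$. The matrix Bernstein inequality~\cite{Tropp} bounds the operator-norm error of the empirical matrix $\widehat\Sigma$ by $C(\Delta+n\Lambda/P)$. This is at most $C\Delta$ because $t\ge\Lambda/P$. The matrix $\widehat S=\widehat\Sigma-\mathbb I+{\rm diag}(\hat d_j)$ thus satisfies $\|\widehat S-S\|\le C\Delta$.

The matrix $S$ is positive semidefinite, its trace is at most $1.1tn$, and its top eigenvalue is at least $tn$. Its spectral gap is therefore at least $0.9tn$. By the Perron-Frobenius theorem, its top unit eigenvector has entries $\varsigma_jv_j$ with $v_j>0$. The eigenvalue equation gives $v_j/v_l\le1.1$, so $v_j\ge1/(1.1\sqrt n)$. By the Davis-Kahan theorem~\cite{YWS}, the top eigenvector of $\widehat S$ is within $C\Delta/(tn)$ of this vector, up to sign. Up to a common flip, its signs $\hat\varsigma_j$ are thus wrong at no more than $C\Delta^2/(t^2n)$ sites. These sites contribute at most $C\Delta^2/n$ to the squared error.

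\emph{Orientation of the group.} Measure $\sigma_y$ on the third batch. Multiply the signs of the group by the sign of the empirical mean of $T=Y_{j_0}\sum_j\hat\varsigma_jY_j$. Let $C_1$ be a large constant. If $tn<C_1\Delta$, any orientation costs at most $Ct^2n\le C\Delta^2/n$.

Suppose instead that $tn\ge C_1\Delta$. Then $\hat\varsigma_j=o\,\varsigma_j$ on at least $90\%$ of the group, for some $o=\pm1$, and so $o\,\varsigma_{j_0}\E T\ge(0.81-0.11)tn$. Also $|T|\le n$ and $\E T^2\le n\|\Sigma\|$. By Bernstein's inequality, the empirical mean deviates by at most $C\Delta<0.7tn$. The group is therefore aligned with $\varsigma_{j_0}\mm$.

Summing $\Delta^2/n=(1+tn)\Lambda/P$ over the groups completes the proof.
\end{proof}

\subsection{Halfspaces}
The Chow vector of a function $g$ is $(\E g,\E[\bx g])$. We use two results of De, Diakonikolas, Feldman and Servedio~\cite[Thms.~7 and 10]{DDFS}. First, given a vector within Euclidean distance $\kappa$ of the Chow vector of a Boolean function $f$, a randomized algorithm finds an affine function clipped to $[-1,1]$, say $g$, whose Chow vector is within $6\kappa$ of that of $f$. It runs in time $\widetilde O(N^2\kappa^{-4})$ for any fixed failure probability. Second, if $f$ is a halfspace, such a $g$ satisfies $\E|f-g|\le2^{-\Omega(\log^{1/3}(1/\kappa))}$.

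\begin{proof}[Proof of Theorem~\ref{thm:worst}(a)]
Take $\sgn0=1$ and rescale so that $|b|+\|\bm\theta\|_1\le\pi/4$. The halfspace is then $f=1+2k$. Hence $\mm=\E[\bx f]$, and $\|\mm\|_1\le\sqrt N$ by Bessel's inequality.

Let $\kappa=\exp(-C\ln^3(1/\epsilon))$. With $C\kappa^{-3}\sqrt N\ln N$ examples, Proposition~\ref{prop:hebb} and a direct estimate of $\E f$ give two candidate vectors, one of which is within $\kappa$ of the Chow vector. Run the reconstruction on both, with its time limit. For the correct candidate, the halfspace $\sgn g$ has error at most $\E|f-g|\le\epsilon/2$. Another $O(\epsilon^{-2})$ examples, measured in the $\sigma_z$ basis, select a hypothesis with error at most $\epsilon$.

For the lower bound, a successful learner has mean error at most $0.9/4+0.1<1/2$ on the spherical teacher with $\lambda=0$. Since $\mathcal E_0(\beta)\to1/2$ as $\beta\to0$, Theorem~\ref{thm:curve} forces $P=\Omega(\sqrt N)$.
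\end{proof}

\subsection{Periodic teachers}
\begin{proof}[Proof of Theorem~\ref{thm:worst}(b)]
Take $b=0$ and $\bm\theta=\lambda\be$. Put $h=\be\cdot\bx$, $\eta=\|\be\|_\infty$ and $\zeta=(1+\lambda)\eta$. We may assume $\zeta\le1/2$. The nonuniform Berry-Esseen inequality~\cite{Bikelis} gives $|\PP[h\le u]-\Phi(u)|\le C\sum_j|e_j|^3/(1+|u|^3)$, and $\sum_j|e_j|^3\le\eta$. Summing over the boundaries, we obtain for every $\rho>0$
\begin{equation}
\PP[\dist(h,\mathcal B_\lambda)\le\rho]\le C(1+\lambda)(\rho+\eta).
\label{eq:anti}
\end{equation}

We first show that $\mm$ is nearly parallel to $\be$. Write $k+\frac12=\lambda h/\pi+R(h)$, where the sawtooth $R$ has $|R|\le\frac12$ and Fourier series $\sum_{n\ge1}\sin(2n\lambda h)/(\pi n)$. Let $R_K$ be the partial sum up to $K=\lfloor1/(2\lambda\eta)\rfloor$. The standard remainder estimate for this series gives
\[
|R-R_K|\le C\min\Bigl(1,\frac{1}{K\lambda\dist(h,\mathcal B_\lambda)}\Bigr)\le C\min\Bigl(1,\frac{\eta}{\dist(h,\mathcal B_\lambda)}\Bigr).
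\]
A dyadic decomposition and~\eqref{eq:anti} give $\E(R-R_K)^2\le C\zeta$. By Bessel's inequality, $R-R_K$ contributes a vector of norm at most $C\sqrt\zeta$ to $\mm$.

For $\omega=2n\lambda$ with $n\le K$ we have $\omega\eta\le1$, and
\[
\E[x_j\sin(\omega h)]=\tan(\omega e_j)\prod_l\cos(\omega e_l).
\]
For $|u|\le1$ we have $|\tan u-u|\le|u|^3$ and $0\le\cos u\le\ee^{-u^2/2}$. The component of this vector orthogonal to $\be$ thus has norm at most $\eta^2\omega^3\ee^{-\omega^2/2}$. The sum $\sum_{n\ge1}n^{-1}(2n\lambda)^3\ee^{-2n^2\lambda^2}$ is bounded uniformly in $\lambda$. Therefore $\|\mm-(\mm\cdot\be)\be\|\le C\sqrt\zeta$.

The number $k+\frac12$ has the sign of $h$, and its modulus is at least $\max(\frac12,\frac{\lambda|h|}{2\pi})$. Hence
\[
\mm\cdot\be=2\E[h(k+\tfrac12)]\ge\max(\E|h|,\lambda/\pi)\ge c(1+\lambda),
\]
by Khintchine's inequality. Bessel's inequality also gives $\|\mm\|\le2\lambda/\pi+1$, so $\|\mm\|_1\le(1+\lambda)\sqrt N$.

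Let $\gamma=\min_\pm\|\widehat\mm\pm\mm\|$. For one choice of sign, the unit vector $\hat\be=\pm\widehat\mm/\|\widehat\mm\|$ satisfies $\|\hat\be-\be\|\le C(\sqrt\zeta+\gamma)/(1+\lambda)$. By Hoeffding's inequality, $|(\hat\be-\be)\cdot\bx|\le\|\hat\be-\be\|\sqrt{2\ln(8/\epsilon)}$ except with probability $\epsilon/4$. Together with~\eqref{eq:anti}, this gives
\[
\PP_\bx[s_\lambda(\hat\be\cdot\bx)\ne s_\lambda(\be\cdot\bx)]\le\frac\epsilon4+C(\sqrt\zeta+\gamma)\sqrt{\ln(1/\epsilon)} .
\]
The right side is at most $\epsilon/2$ once $\zeta$ and $\gamma^2$ are at most $c\,\epsilon^2/\ln(1/\epsilon)$. The bound on $\zeta$ is the hypothesis. Since $\eta\ge N^{-1/2}$, the hypothesis also makes the stated number of examples $O(N\ln N)$, so that $\Lambda=O(\ln N)$. Proposition~\ref{prop:hebb} then gives the bound on $\gamma$. The sign is selected with $O(\epsilon^{-2})$ further examples, as in part (a).
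\end{proof}

\twocolumngrid
\end{document}
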